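\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\kR}{\mathfrak R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}[1]{\mathbb I\{#1\}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\hp}{\widehat p}
\newcommand{\Alg}{\texttt{UCRL-PRM}}
\newcommand{\AlgL}{\texttt{UCRL-PRM-L1}}
\newcommand{\AlgB}{\texttt{UCRL-PRM-B}}
\newcommand{\EVI}{\texttt{EVI}}

\title{A Short Regret Analysis of Exploration\\ in Probabilistic Reward Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

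\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the regret bounds of Bourel, Jonsson, Maillard, Ma and Talebi for average-reward reinforcement learning with probabilistic reward machines. The $L_1$ bound and the Bernstein bound both follow from one pathwise lemma, and each needs only one concentration inequality. The lemma reads the stopping test of value iteration as an inequality in the true model, and charges the costs of planning and of switching policies to the confidence widths. It requires no optimistic MDP, no optimality equation and no bound on the number of episodes. The resulting bounds have explicit constants and smaller additive terms.
\end{abstract}

\section{Introduction}

In many reinforcement learning (RL) tasks, the reward for an action depends on what has already been done. A reward machine (RM) stores this information in the state of a finite automaton \citep{icarte}, whose transitions may be random \citep{dohmen}. An environment with $O$ observations and a machine with $Q$ states together form a Markov decision process (MDP) with $OQ$ states. Its transition law is a product of two much smaller laws, so a learner should only have to pay for estimating the two factors.

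\citet{source} showed that this is so. Their algorithm \Alg\ has regret $\widetilde\cO\big(D\sqrt{(O^2A+Q^2E)T}\big)$ over $T$ steps, where $A$ counts actions, $E$ counts labels per machine state, and $D$ is the diameter of the product. A Bernstein variant replaces alphabet sizes by support sizes. Their proof adapts the analysis of UCRL2 \citep{jaksch}, which splits the regret into several terms and treats each with its own tool. In this paper we show that most of these tools can be dispensed with.

\subsection{Contributions}

We reprove the main results of \citet{source}, their Theorems 1 and 2 on probabilistic machines. The simplification comes from three observations.

First, \emph{episodes need not be counted}. An episode ends only when a counter of size $N$ has received $N$ further visits, each with confidence width at least $1/\sqrt N$. The widths in a completed episode therefore add up to at least $1$, which pays for the change of policy. They also dominate the planning error. What remains of the regret is one sum of widths and one martingale.

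Second, \emph{only the stopping test of the planner matters}. Evaluated at the true transition law, it is a Bellman inequality in the true MDP. Summing it up to a fixed time gives optimism, and summing it up to a hitting time bounds the span of the value function. We never construct an optimistic MDP or define its gain.

Third, \emph{the Bernstein cross terms need not be expanded}. The product of the two factor errors matters only when they exceed $1$, and total variation distance never exceeds $1$.

The proofs use no result of \citet{source} or \citet{jaksch}. Our outside tools are optional stopping, Ville's inequality, and the moment generating function bounds of Hoeffding and Bernstein. The original definition of the Bernstein variant leaves a choice unspecified, which we settle in Section~\ref{sec:sets}.

\subsection{Related Work}

The closest proof is that of \citet{source}, which extends the treatment of deterministic machines by \citet{bourel23}. Its outline, like ours, is the optimistic argument of \citet{jaksch}. That argument also underlies the analyses of \citet{regal}, \citet{fruit} and, for factored MDPs, \citet{talebi}. The most economical version we know is in \citet[Chapter 38]{ls}. It treats tabular MDPs, relies on an exact solution of the optimality equation in an extended MDP, and bounds the number of episodes separately. Sharper tabular rates \citep{boone,zamir} are obtained with other algorithms.

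Several of our steps are borrowed. That a Bellman inequality bounds the optimal gain is classical \citep[Section 8.4]{puterman}. Hitting times are used to bound the span of value iterates by \citet{jaksch}, and the span of the optimal bias by \citet[Theorem 4]{regal} and \citet{ls}; we apply the idea to any solution of the inequality. Summing widths visit by visit is done in, e.g., \citet{ouyang}. Bounding the error of a product by those of its factors is standard for factored MDPs \citep{osband}, as is replacing a plausible probability by the empirical one in a Bernstein radius \citep{bourel20,talebi}. The concentration inequalities are known, and are credited in Appendix~\ref{app:conc}. We have not seen the switching cost charged to the widths in the analyses above, although the observation is elementary and may have been made elsewhere.

\subsection{Organization}

Sections~\ref{sec:problem} and~\ref{sec:algos} recall the model and the algorithms. Section~\ref{sec:bounds} states the pathwise lemma and the regret bounds, and compares the two proofs. Section~\ref{sec:conclusion} concludes. All proofs are in the appendix, with the central argument in Appendix~\ref{app:path}.

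\section{Problem Formulation}\label{sec:problem}

\subsection{Markov Decision Processes with Reward Machines}

An MDP with a reward machine (MDPRM) has finite sets $\cO$, $\cA$ and $\cQ$ of observations, actions and machine states, of sizes $O\ge2$, $A$ and $Q\ge2$. At time $t$ the learner sees $s_t=(q_t,o_t)\in\cS:=\cQ\times\cO$ and plays $a_t$, which produces the label $\sigma_t=L(o_t,a_t)$. It receives $r_t\sim\nu(q_t,\sigma_t)$ with values in $[0,1]$. The successors $o_{t+1}\sim P(\cdot|o_t,a_t)$ and $q_{t+1}\sim\tau(\cdot|q_t,\sigma_t)$ are drawn independently. As in \citet{source}, the labeling $L$ and the mean rewards $\mu(s,a)$ are known, while $P$ and $\tau$ are not. Let $\cE_q$ be the set of labels relevant at $q$, let $E_q=|\cE_q|$, and let $E=\max_qE_q\le OA$.

To treat both factors at once, we call \emph{cell} either a pair $(o,a)$ or a pair $(q,\sigma)$ with $\sigma\in\cE_q$. A cell $x$ has a successor law $p_x$, equal to $P(\cdot|o,a)$ or $\tau(\cdot|q,\sigma)$. We write $d_x\in\{O,Q\}$ for the size of its alphabet and $K_x$ for the size of its support. Playing $a$ in $s=(q,o)$ visits the two cells $x=(o,a)$ and $y=(q,L(o,a))$, and\footnote{If $\cE_q$ is taken to omit labels known to leave $q$ unchanged, such labels have no cell. Their factor is then used exactly, and the error terms indexed by $y$ below are simply absent.}
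\[
P^\times(\cdot|s,a)=p_y\otimes p_x .
\]
Whenever a pair $(s,a)$ is under discussion, $x$ and $y$ denote its cells.

\subsection{Regret Minimization}

The diameter $D$, written $D^\times$ in \citet{source}, is the maximum over $s\ne s'$ of the least expected number of steps in which a policy reaches $s'$ from $s$ under $P^\times$. It is assumed finite, and it is at least $1$. The optimal gain $g^\star=\max_\pi\liminf_n\frac1n\EE_\pi\sum_{t\le n}r_t$ then does not depend on the initial state, and the regret is
\[
\kR(T)=Tg^\star-\sum_{t=1}^Tr_t .
\]
We write $\spn(h)=\max h-\min h$, so that $(p-p')\cdot h\le\frac12\|p-p'\|_1\spn(h)$ for $p,p'$ in the simplex $\Delta_\cS$. Let $V_T(x)$ be the number of visits to $x$ in the first $T$ steps, and let $\cF_{t-1}$ be the history up to and including the choice of $a_t$.

\section{Learning Algorithms for MDPRMs}\label{sec:algos}

We recall \Alg\ in the notation of cells. It takes a parameter $\delta\in(0,1)$ and runs in episodes $k=1,2,\dots$, which start at times $t_1=1<t_2<\cdots$.

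\subsection{Confidence Sets}\label{sec:sets}

In episode $k$, put $N_k(x)=\max\{1,V_{t_k-1}(x)\}$. Let $\hp_x$ be the vector of successor counts of $x$ before the episode, divided by $N_k(x)$; it is zero if $x$ is unvisited. Set $\delta_x=\delta/(2OA)$ for cells $(o,a)$ and $\delta_x=\delta/(2QE)$ for cells $(q,\sigma)$, so that $\sum_x\delta_x\le\delta$.

\subsubsection{The $L_1$ Sets}
\AlgL\ uses
\begin{gather*}
\cP_k(s,a)=\big\{p\in\Delta_\cS:\ \|p-\hp_y\otimes\hp_x\|_1\le\beta_x(N_k(x))+\beta_y(N_k(y))\big\},\\
\beta_x(n)=\sqrt{\tfrac2n\big(1+\tfrac1n\big)\log\big(\sqrt{n+1}\,(2^{d_x}-2)/\delta_x\big)} .
\end{gather*}

\subsubsection{The Bernstein Sets}
Let $\eta=1.12$ and $\beta'_n(\delta)=\eta\log\frac{\log(n+1)\log(\eta n)}{\delta\log^2\eta}$. For a cell $x$ and a successor $i$, define
\[
\zeta_x=\frac{\beta'_{N_k(x)}\big(\frac{\delta_x}{2d_x}\big)}{N_k(x)},\qquad
b_x(z)=\sqrt{2z(1-z)\zeta_x}+\frac{\zeta_x}3,
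\]
and $C_x(i)=\{z\in[0,1]:|z-\hp_x(i)|\le b_x(z)\}$. \AlgB\ uses
\begin{gather*}
\cP_k(s,a)=\big\{p\in\Delta_\cS:\ |p-\hp_y\otimes\hp_x|\le f\text{ in every coordinate}\big\},\\
f(q',o')=\max_{u\in C_x(o'),\ \lambda\in C_y(q')}\big[\hp_y(q')\,b_x(u)+u\,b_y(\lambda)\big].
\end{gather*}

\citet{source} evaluate the bracket at unspecified endpoints $u,\lambda$ of the two intervals. They state, with the proof omitted, that the resulting set contains every plausible product. This depends on the choice: it can fail when $\hp_y(q')=0$ and $u$ is the lower endpoint. Taking the maximum guarantees it. Our proof also covers any other choice of $u,\lambda$ for which the stated inclusion holds, since such a choice gives a smaller set.

\begin{lemma}\label{lem:cover}
For either variant, with probability at least $1-\delta$, we have $P^\times(\cdot|s,a)\in\cP_k(s,a)$ for all $k$, $s$ and $a$.
\end{lemma}

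\subsection{From Confidence Sets to Algorithms}

At time $t_k$, extended value iteration (\EVI) iterates the operator
\[
(\cL u)(s)=\max_a\Big[\mu(s,a)+\max_{p\in\cP_k(s,a)}p\cdot u\Big]
\]
until it reaches a vector $h_k$ with $\spn(\cL h_k-h_k)\le1/\sqrt{t_k}$. It returns a greedy policy $\pi_k$ (see Appendix~\ref{app:algo} for details). Put $\gamma_k=\max(\cL h_k-h_k)$. Then, for every $s$,
\begin{align}
\mu(s,a)+p\cdot h_k&\le h_k(s)+\gamma_k&&\text{for all $a$ and all }p\in\cP_k(s,a),\label{eq:upper}\\
\mu(s,\pi_k(s))+\widetilde p\cdot h_k&\ge h_k(s)+\gamma_k-1/\sqrt{t_k}&&\text{for some }\widetilde p\in\cP_k(s,\pi_k(s)).\label{eq:lower}
\end{align}
The learner follows $\pi_k$ until its next action would visit a cell $x$ that has already been visited $N_k(x)$ times in the episode. Hence the numbers $n_k(x)$ of visits during episode $k$ satisfy
\begin{equation}\label{eq:double}
n_k(x)\le N_k(x)\text{ for all $x$, with equality for some $x$ if the episode is completed.}
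\end{equation}

\section{Theoretical Regret Guarantees}\label{sec:bounds}

\subsection{A Pathwise Regret Inequality}

For a step $t$ of episode $k$, we collect the reward noise and the transition noise in
\[
Z_t=\frac{\ind{\spn(h_k)\le2D}}{3D}\Big(\mu(s_t,a_t)+P^\times(\cdot|s_t,a_t)\cdot h_k-r_t-h_k(s_{t+1})\Big).
\]
Given $\cF_{t-1}$, this variable is centered and lies in an interval of length $1$, because $1+2D\le3D$. The next lemma holds on every trajectory, and uses only \eqref{eq:upper}--\eqref{eq:double} about the algorithm.

\begin{lemma}\label{lem:path}
Fix $T$. For each cell $x$, let $\varphi_x$ be a nonincreasing function on $(0,\infty)$ with $\varphi_x(n)\ge1/\sqrt n$. Suppose that, for all $(s,a)$ and all $k$ with $t_k\le T$, the set $\cP_k(s,a)$ contains $P^\times(\cdot|s,a)$ and
\begin{equation}\label{eq:width}
\tfrac12\|p-p'\|_1\le\varphi_x(N_k(x))+\varphi_y(N_k(y))\qquad\text{for all }p,p'\in\cP_k(s,a).
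\end{equation}
Then
\[
\kR(T)\le5D\sum_x\sum_{j=1}^{V_T(x)}\varphi_x(j/2)+3D\sum_{t=1}^TZ_t+2D ,
\]
where the first sum runs over the cells of both kinds.
\end{lemma}

\subsection{Regret Bounds}

\begin{theorem}\label{thm:L1}
With probability at least $1-2\delta$, the regret of \AlgL\ satisfies, for all $T\ge2$,
\[
\kR(T)\le40D\sqrt{OAT\big(O+\log(T/\delta)\big)}+40D\sqrt{\textstyle\sum_qE_q\,T\big(Q+\log(T/\delta)\big)} .
\]
\end{theorem}

\begin{theorem}\label{thm:B}
With probability at least $1-2\delta$, the regret of \AlgB\ satisfies, for all $T\ge2$,
\[
\kR(T)\le90D\Big(\sqrt{\textstyle\sum_{o,a}K_{o,a}\,T\ell}+\sqrt{\textstyle\sum_{q,\sigma\in\cE_q}K_{q,\sigma}\,T\ell}+(O^2A+Q^2E)\,\ell\log(eT)\Big),
\]
where $\ell=\beta'_T\big(\frac{\delta}{4(O^2A+Q^2E)}\big)$ is of order $\log(\log(eT)/\delta)+\log(OQA)$.
\end{theorem}

\subsection{Discussion}

Theorem~\ref{thm:L1} implies Theorem 1 of \citet{source}, which has confidence $1-3\delta$ and a further term $D(OA+QE)\log T$. Theorem~\ref{thm:B} is their Theorem 2 with $O^2A+Q^2E$ in place of $Q^2O^2AE$ in the last term. The factor $\ell$ is the one carried through their proof; their statement abbreviates it to an iterated logarithm.

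The table lists the steps of the original proof, with its lemma numbers, and what replaces them.

\begin{center}\small
\begin{tabular}{p{0.5\linewidth}p{0.4\linewidth}}
\toprule
\citet{source}&This paper\\
\midrule
Gain of an optimistic MDP, error bounds for value iteration, and a span bound through $i$-step policies of the extended MDP&Inequality \eqref{eq:upper}, summed up to a stopping time in the true MDP\\[3pt]
Bound on the number of episodes (Lemma 9)&A completed episode has total width $\ge1$\\[3pt]
Inequalities for doubling sequences (Lemma 8)&The sums $\sum j^{-1/2}$ and $\sum j^{-1}$\\[3pt]
Separate reward and transition martingales&The martingale $\sum Z_t$\\[3pt]
Expansion of the Bernstein error into six sums (Lemma 6)&The one-line estimate \eqref{eq:cap}\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conclusion}

Under the doubling rule, the confidence widths pay for estimation, planning and switching together. This reduces both regret bounds for probabilistic reward machines to computing the diameter of a confidence set. Since the planner enters only through \eqref{eq:upper} and \eqref{eq:lower}, the bounds also hold when \EVI\ is warm-started or replaced by another solver passing the same test. We have not revisited the refinements for deterministic machines or the lower bound of \citet{source}.

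\appendix

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

Call a law $p'_x$ \emph{plausible} for $x$ if $\|p'_x-\hp_x\|_1\le\beta_x(N_k(x))$ in the $L_1$ variant, or if $p'_x(i)\in C_x(i)$ for all $i$ in the Bernstein variant. In both variants, the identity
\[
p'_y\otimes p'_x-\hp_y\otimes\hp_x=\hp_y\otimes(p'_x-\hp_x)+(p'_y-\hp_y)\otimes p'_x
\]
shows that a product of plausible laws lies in $\cP_k(s,a)$. It thus suffices to show that, with probability at least $1-\delta_x$, the law $p_x$ is plausible in every episode. While $x$ is unvisited every law is plausible, as $\beta_x(1)\ge2$ and $\zeta_x\ge3$. For a set $B$ of successors, let
\[
I_t=\ind{\text{step $t$ visits }x},\qquad Y_t=I_t\big(\ind{\text{the successor lies in }B}-p_x(B)\big).
\]
Once $x$ has been visited, $\sum_{t<t_k}Y_t=N_k(x)\big(\hp_x(B)-p_x(B)\big)$.

For the $L_1$ variant, apply Lemma~\ref{lem:conc}(i) at level $\delta_x/(2^{d_x}-2)$ to each nonempty proper $B$. The claim follows from $\|\hp_x-p_x\|_1=2\max_B(\hp_x(B)-p_x(B))$, as in \citet{weissman}. For the Bernstein variant, apply Lemma~\ref{lem:conc}(ii) at level $\delta_x/(2d_x)$ to each $B=\{i\}$, with $v=p_x(i)(1-p_x(i))$.\qed

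\section{Regret Analysis of \Alg}

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

\paragraph{Consequences of the stopping test.} We first show that, whenever $t_k\le T$,
\begin{equation}\label{eq:opt}
g^\star\le\gamma_k\qquad\text{and}\qquad\spn(h_k)\le2D .
\end{equation}
At a state maximizing $h_k$, \eqref{eq:lower} gives $\gamma_k\le1+1/\sqrt{t_k}\le2$. Now regard $(h,\gamma)=(h_k,\gamma_k)$ as fixed, and consider a fresh run of any policy in the true MDP, started at any state $s$. By \eqref{eq:upper} with the true transition law, $\sum_{t\le n}(r_t-\gamma)+h(s_{n+1})$ is a supermartingale. So for every bounded stopping time $\theta$,
\[
\EE\Big[\sum_{t\le\theta}r_t+h(s_{\theta+1})\Big]\le h(s)+\gamma\,\EE[\theta].
\]
Taking $\theta=n$, dividing by $n$ and letting $n\to\infty$ gives $g^\star\le\gamma$. Next take a policy that reaches $s'$ in at most $D$ expected steps, and stop on arrival or after $n$ steps. Dropping the nonnegative rewards and letting $n\to\infty$ gives $h(s')\le h(s)+2D$. This proves \eqref{eq:opt}.

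\paragraph{Control of one step.} For a step $t\le T$ of episode $k$ that visits $x$ and $y$, define its width
\[
w_t=\varphi_x(N_k(x))+\varphi_y(N_k(y)).
\]
Since $N_k(x)\le t_k$, we have $1/\sqrt{t_k}\le w_t$. By \eqref{eq:opt} and \eqref{eq:lower}, and then by \eqref{eq:width},
\begin{align}
g^\star-r_t&\le1/\sqrt{t_k}+\mu(s_t,a_t)+\widetilde p\cdot h_k-h_k(s_t)-r_t\notag\\
&=1/\sqrt{t_k}+\big(\widetilde p-P^\times(\cdot|s_t,a_t)\big)\cdot h_k+3DZ_t+h_k(s_{t+1})-h_k(s_t)\notag\\
&\le3Dw_t+3DZ_t+h_k(s_{t+1})-h_k(s_t).\label{eq:step}
\end{align}

\paragraph{The final bound.} Within an episode, the differences of $h_k$ in \eqref{eq:step} telescope to at most $2D$. If the episode is completed, some cell $x$ was visited $N_k(x)$ times in it, by \eqref{eq:double}. Hence
\[
\sum_{t=t_k}^{t_{k+1}-1}w_t\ \ge\ N_k(x)\,\varphi_x(N_k(x))\ \ge\ 1,
\]
and the telescoped term is at most $2D$ times the total width of the episode. Only the last episode can be incomplete, so
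\[
\kR(T)\le5D\sum_{t=1}^Tw_t+3D\sum_{t=1}^TZ_t+2D .
\]
If the $j$-th visit to $x$ falls in episode $k$, then $j\le2N_k(x)$ by \eqref{eq:double}. That visit therefore contributes at most $\varphi_x(j/2)$ to $\sum_tw_t$.\qed

\subsection{Proof of Theorem~\ref{thm:L1}}

Each step visits at most one cell of each kind. For weights $c_x\ge0$, and with $x$ ranging over the cells of one kind, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\sum_x\sum_{j=1}^{V_T(x)}\sqrt{c_x/j}\le2\sum_x\sqrt{c_xV_T(x)}\le2\sqrt{T\textstyle\sum_xc_x}.
\end{equation}

With probability at least $1-2\delta$, the event of Lemma~\ref{lem:cover} holds and, by Lemma~\ref{lem:conc}(i), $\sum_{t\le T}Z_t\le\sqrt{T\log(T/\delta)}$ for all $T\ge2$. Work on this event and fix $T\ge2$. If $T<\max\{A,E\}$, the theorem follows from $\kR(T)\le T$. Otherwise $1/\delta_x\le2^{d_x}T/\delta$, and for $1\le n\le T-1$,
\[
\beta_x(n)^2\le\frac4n\log\frac{4^{d_x}T^{3/2}}{\delta}\le\frac{6\big(d_x+\log(T/\delta)\big)}{n}=:\varphi_x(n)^2 .
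\]
As $N_k(x)\le T-1$ when $t_k\le T$, the triangle inequality gives \eqref{eq:width}. Lemma~\ref{lem:path} and \eqref{eq:cs}, with $10\sqrt{12}<35$, yield
\[
\kR(T)\le35D\sqrt{OAT\big(O+\log\tfrac T\delta\big)}+35D\sqrt{\textstyle\sum_qE_q\,T\big(Q+\log\tfrac T\delta\big)}+5D\sqrt{T\log\tfrac T\delta}.
\]
The last square root is at most the first, and the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:B}}

With probability at least $1-2\delta$, the event of Lemma~\ref{lem:cover} holds and, by Lemma~\ref{lem:conc}(ii) with $v=1/4$, $\sum_{t\le T}Z_t\le\sqrt{T\ell}+\ell/3$ for all $T$. Work on this event, and fix $T\ge2$ and $k$ with $t_k\le T$. Note that $\ell\ge1$ and $\zeta_x\le\ell/N_k(x)$.

Let $z\in C_x(i)$ and $b=b_x(z)$. Since $z\le\hp_x(i)+b$,
\[
b\le\sqrt{2\zeta_x\hp_x(i)}+\sqrt{2\zeta_xb}+\tfrac13\zeta_x\le\sqrt{2\zeta_x\hp_x(i)}+\tfrac12b+\tfrac43\zeta_x .
\]
Thus $b\le e_x(i):=3\big(\sqrt{\zeta_x\hp_x(i)}+\zeta_x\big)$, and so $f\le\hp_y\otimes e_x+e_y\otimes(\hp_x+e_x)$. Put $\rho_x=\sum_ie_x(i)$. For $p,p'\in\cP_k(s,a)$,
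\begin{equation}\label{eq:cap}
\tfrac12\|p-p'\|_1\le\min\{1,\ \rho_x+\rho_y(1+\rho_x)\}\le2\rho_x+2\rho_y ,
\end{equation}
where we use the first entry of the minimum if $\rho_x\ge1$ and the second otherwise.

Almost surely $\hp_x$ has at most $K_x$ nonzero entries, so $\rho_x\le3(\sqrt{K_x\zeta_x}+d_x\zeta_x)$ by Cauchy--Schwarz. Hence \eqref{eq:width} holds with
\[
\varphi_x(n)=6\sqrt{K_x\ell/n}+6d_x\ell/n .
\]
Apply Lemma~\ref{lem:path} and \eqref{eq:cs}, together with $60\sqrt2<85$, $\sum_{j\le T}1/j\le\log(eT)$ and $\sum_xd_x\le O^2A+Q^2E$. This gives
\begin{align*}
\kR(T)\le{}&85D\sqrt{\textstyle\sum_{o,a}K_{o,a}\,T\ell}+85D\sqrt{\textstyle\sum_{q,\sigma}K_{q,\sigma}\,T\ell}\\
&+60D(O^2A+Q^2E)\,\ell\log(eT)+5D\sqrt{T\ell}+D\ell ,
\end{align*}
which is at most the stated bound.\qed

\section{Further Algorithmic Details}\label{app:algo}

This appendix only checks that \EVI\ is well defined and matches the description in Section~\ref{sec:algos}.

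\paragraph{The returned policy.} Suppose that \EVI\ stops with iterates $u$ and $u'=\cL u$. Then $\gamma-\varepsilon\le u'-u\le\gamma$, where $\gamma=\max(u'-u)$ and $\varepsilon=1/\sqrt{t_k}$. The analysis of \citet{source} takes $\pi_k$ greedy for $u$, as we did. Their pseudo-code instead maximizes $\mu(s,a)+\widetilde p_{s,a}\cdot u'$, where $\widetilde p_{s,a}$ attains the inner maximum for $u$. In that case \eqref{eq:upper} and \eqref{eq:lower} hold with $(h_k,\gamma_k)=(u',\gamma)$, because $\cL u'\le\cL u+\gamma=u'+\gamma$ and
\[
\max_a\big[\mu(s,a)+\widetilde p_{s,a}\cdot u'\big]\ge(\cL u)(s)+\gamma-\varepsilon=u'(s)+\gamma-\varepsilon .
\]

\paragraph{Termination.} Every cell has a plausible law of full support, so each polytope $\cP_k(s,a)$ contains a law of full support (Appendix~\ref{app:cover}). Fix one for each $(s,a)$, and let $\alpha>0$ be their smallest entry. For both kinds of set, $p\cdot u$ is maximized greedily, by first giving a maximizer of $u$ as much mass as the set allows. This mass is at least $\alpha$. The continuous piecewise linear function $u\mapsto\max_pp\cdot u-\alpha\max u$ therefore has a nonnegative gradient on each piece. So $u\mapsto\cL u-\alpha\max u$ is monotone, and adding a constant $c$ to $u$ raises it by $(1-\alpha)c$. It follows that $\spn(\cL u-\cL u')\le(1-\alpha)\spn(u-u')$ for all $u,u'$, and \EVI\ stops.

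\section{Useful Concentration Inequalities}\label{app:conc}

The two bounds below come from the method of mixtures \citep{rs} and from peeling; see \citet{maillard}. We include their proofs so that the constants built into the algorithms can be checked. We use three standard facts \citep{blm,ls}:
\begin{itemize}
\item (Ville) A nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.
\item (Hoeffding) If $Y$ is centered and lies in an interval of length $1$, then $\log\EE e^{\lambda Y}\le\lambda^2/8$ for all real $\lambda$.
\item (Bernstein) For such $Y$ and $0<\lambda<3$, $\log\EE e^{\lambda Y}\le\lambda^2\EE[Y^2]/(2(1-\lambda/3))$.
\end{itemize}

\begin{lemma}\label{lem:conc}
Let $I_t\in\{0,1\}$ be $\cF_{t-1}$-measurable. Let $Y_t$ be $\cF_t$-measurable and, given $\cF_{t-1}$, centered and contained in an interval of length $I_t$. Put $S_T=\sum_{t\le T}Y_t$ and $W_T=\sum_{t\le T}I_t$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $T$ with $W_T\ge1$:
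\begin{enumerate}
\item[(i)] $|S_T|\le\sqrt{\frac12(W_T+1)\log(\sqrt{W_T+1}/\delta)}$.
\item[(ii)] $|S_T|\le\sqrt{2vW_T\beta'_{W_T}(\delta)}+\frac13\beta'_{W_T}(\delta)$, provided that $\EE[Y_t^2|\cF_{t-1}]\le vI_t$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Hoeffding's bound, $\exp(2\xi S_T-\xi^2W_T/2)$ is a supermartingale for each real $\xi$. So is its average over a standard Gaussian $\xi$, which equals $(W_T+1)^{-1/2}\exp\big(2S_T^2/(W_T+1)\big)$. Apply Ville's inequality.

(ii) We may assume $v>0$. For $m,z>0$, Bernstein's bound with $1/\lambda=1/3+\sqrt{vm/(2z)}$ and Ville's inequality, applied to $\pm S_T$, give
\[
\PP\big(\exists T:\ W_T\le m,\ |S_T|>\sqrt{2vmz}+z/3\big)\le2e^{-z}.
\]
For $W_T=1$, take $m=1$ and $z=\log(6/\delta)$. For $\eta^j\le W_T<\eta^{j+1}$ with $j\ge6$, take $m=\eta^{j+1}$ and $z=\log(j(j+1)/\delta)$. These cases cover all $W_T\ge1$, since $\eta^6<2$. In each of them $m\le\eta W_T$ and $\eta z\le\beta'_{W_T}(\delta)$, which gives the claimed bound. The total failure probability is at most $2\delta\big(\frac16+\sum_{j\ge6}\frac1{j(j+1)}\big)<\delta$.
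\end{proof}

\end{document}
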